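# Implicit Personalization: What Federated Averaging Optimizes in Factorized Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated averaging (FedAvg) is analyzed as a method for fitting one model to all clients, yet it averages parameters, and many parameterizations describe the same model. We show that the parameterization can decide which objective FedAvg optimizes. Consider a smooth nonlinear network that ends in trainable per-feature gains and a linear head, as with RMSNorm. Run $T$ rounds of $H$ local SGD steps at the standard step size $c/\sqrt{HT}$, starting from a sufficiently large constant gain. If the gains are frozen, or if $H$ is below a constant multiple of $\log T$, FedAvg reaches stationary points of the global objective. If $\log T\ll H\ll T$, it reaches stationary points of the *personalized* objective, in which each client has its own optimal head. The result allows minibatch noise, partial participation, and arbitrary heterogeneity. For exact local solvers, we prove that the gains erase the parameter-space proximal penalty on the weights they multiply, while a function-space penalty survives. As a consequence, one redundant scalar removes the client-drift bias from the weights of well-specified logistic regression under label skew, at every proximal strength.

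## 1 Introduction

FedAvg (McMahan et al., 2017) alternates local training with parameter averaging. Its theory treats the disagreement between clients as an error that a small step size removes. Two observations do not fit this picture. FedAvg learns representations that adapt well to individual clients, even when it fails to minimize the global loss (Collins et al., 2022). Its behavior also depends on coordinates. The FoRA paper (Anonymous, 2027) folds the normalization gains and mixture weights of a federated adapter into the adjacent matrices. The function class is unchanged, but training behaves differently.

We ask what objective FedAvg optimizes when such redundant factors are left unfolded. FoRA also regularizes local training in function space, so we ask what that choice achieves that a parameter-space penalty cannot.

The answers come from a conservation law. Local gradient flow preserves the difference between the squared norms of a gain and of the weights it multiplies. Averaging increases this difference whenever the clients disagree. The effective learning rate of those weights therefore rises until each client can fit them within a single round. The rest of the network is then trained against personalized weights.

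We make three contributions. First, we prove that unmodified stochastic FedAvg optimizes the personalized objective, for nonconvex networks and without any realizability or diversity assumption. The change of objective occurs at order $\log T$ local steps. Second, we identify the limit problem for exact local solvers, which separates function-space from parameter-space regularization. Third, we show that a reparameterization alone can eliminate client drift under label skew.

## 2 Related Work

### 2.1 Federated Averaging under Heterogeneous Clients

Under smoothness and bounded dissimilarity, FedAvg with a small step size approaches stationary points of the global objective (Karimireddy et al., 2020). At a fixed step size, FedAvg and FedProx (Li et al., 2020) have a bias that vanishes with the step size (Pathak & Wainwright, 2020; Charles & Konečný, 2021; Mangold et al., 2025; Wang, 2026). FoRA proves a bound of this kind, assuming smoothness and bounded dissimilarity along the trajectory. In our setting the algorithm itself makes these constants grow, and the change of objective persists as the step size tends to zero.

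### 2.2 Personalization and Representation Learning

FedPer and FedRep train personalized heads by keeping them on the clients (Arivazhagan et al., 2019; Collins et al., 2021). Hanzely & Richtárik (2020) and T. Dinh et al. (2020) penalize the spread of the client models. FedLC handles label skew by adjusting logits with local label counts (Zhang et al., 2022).

The closest work is Collins et al. (2022). They prove that FedAvg recovers a shared subspace in multi-task linear regression with isotropic inputs and population gradients. Their representation is initialized at scale $\eta^{-1/2}$, so the head adapts in one step from the start. They observe that FedAvg then optimizes some objective other than the global one, and leave it unidentified. We identify the objective for nonlinear networks, starting from a scale independent of $\eta$. Our conclusion is stationarity, so it does not imply their recovery guarantee.

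### 2.3 Symmetry and Factorized Coordinates

The conservation law we use is known (Du et al., 2018), as is its violation by discretization and noise (Kunin et al., 2021; Ziyin et al., 2024). Saunshi et al. (2020) and Yüksel et al. (2024) prove that meta-learning algorithms enlarge the first layer of a two-layer linear network. Lim et al. (2025) derive a one-round modified loss for FedAvg that rewards gradient dispersion. Peng et al. (2026) and Chen et al. (2026) study the errors and coordinate dependence of averaging LoRA factors. Our use of a logarithmic potential is modeled on the wealth argument in coin betting (Orabona & Pál, 2016). Khodak et al. (2019) adapt the within-task step size explicitly, whereas here averaging adapts it.

## 3 Background and Problem Setup

### 3.1 Two Federated Objectives

There are $N\ge2$ equally weighted clients. We write $\operatorname{avg}$ for a uniform average and $\operatorname{Var}(y_i)=\operatorname{avg}_i\|y_i-\bar y\|^2$. Client $i$ has a loss $f_i(\theta)$ with $\theta=(z,x)$. We call $z$ the *body* and $x=(x_1,\dots,x_d)$, with columns $x_j\in\mathbb R^n$, the *head*. The global and personalized objectives are

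$$F(z,x)=\operatorname{avg}_i f_i(z,x),\qquad P(z)=\operatorname{avg}_i\,\min_x f_i(z,x).\tag{1}$$

In *factorized coordinates*, the trained state is $w=(z,a,v)$ and

$$x_j=a_jv_j,\qquad a_j\in\mathbb R,\quad v_j\in\mathbb R^n.\tag{2}$$

For example, RMSNorm followed by a linear layer outputs $\sum_j\phi_j a_jv_j$, where $\phi$ is the normalized feature vector computed by the body. The case $d=1$ is a single trainable scale. *Folded coordinates* train $\theta$ directly.

### 3.2 Problem Formulation

We study two standard local solvers. In both, clients keep no state and the server averages the returned values of $w$.

**Local SGD.** Each round samples $m\ge2$ clients uniformly without replacement. Each takes $H$ steps on fresh minibatches. If $g^z$ and $g_j$ are the stochastic gradients of $f_i$ in $z$ and $x_j$, one step is

$$(z,a_j,v_j)\leftarrow\big(z-\eta g^z,\ \ a_j-\eta\langle v_j,g_j\rangle,\ \ v_j-\eta a_jg_j\big).\tag{3}$$

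**Exact solver.** All clients participate. Client $i$ returns any global minimizer $w_i^t$ of

$$f_i(\theta(w))+\frac\lambda2\|J(\theta(w)-\theta^t)\|^2+\frac1{2\gamma}\|w-w^t\|^2,\tag{4}$$

where $\theta(w)$ is the folded state and $\theta^t=\theta(w^t)$. For $\lambda=0$ this is FedProx. The middle term is FoRA's function-space reference in its fixed-tangent model, evaluated here on inputs common to all clients.

## 4 The Mechanism

For one column, define the *imbalance* $Q=a^2-\|v\|^2$. The first-order terms cancel in Eq. 3, so a local step gives

$$Q'=Q-\eta^2\big(a^2\|g\|^2-\langle v,g\rangle^2\big).\tag{5}$$

Averaging client states gives

$$Q(\bar a,\bar v)=\operatorname{avg}_iQ(a_i,v_i)+\operatorname{Var}(v_i)-\operatorname{Var}(a_i).\tag{6}$$

These identities explain the results informally. Over one round, Eq. 5 lowers $\log Q$ by $O(\eta^2H)$. When $a\gg\|v\|$, persistent disagreement in Eq. 6 raises it by order $\eta^2H^2$. But $Q$ can grow only polynomially while the head stays bounded, so the clients cannot keep disagreeing about the head gradient. Their local gradients come to agree because each client spends most of the round near its own optimal head.

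## 5 Theoretical Analysis

We first treat local SGD and then the exact solver. Appendix B contains the proofs.

**Assumption 1 (Smooth body, convex head).** We have $f_i=\mathbb E_\xi\,\ell_i(z,x;\xi)+\frac\rho2\|x\|^2\ge0$ with $\rho>0$. Each $\ell_i$ is convex in $x$, gives unbiased gradients, and satisfies $\|\nabla_{x_j}\ell_i\|\le G_0$. Put $R=2G_0/\rho$ and $G=9G_0$. On $\mathcal X=\{(z,x):\max_j\|x_j\|\le4R\}$, we have $\|\nabla_z\ell_i\|\le G_z$, and $\nabla f_i$ and $\nabla^2f_i$ are $L$-Lipschitz.

*Justification.* This holds for ridge-regularized cross-entropy on any bounded feature map with bounded derivatives up to order three. It places no condition on how the clients' distributions are related, and none on the trajectory.

**The objective of FedAvg.** Let $u_i(z)=\arg\min_xf_i(z,x)$ be the personalized head. Let $x^t_{i,h}$, for $0\le h<H$, be the head that client $i$ has after $h$ local steps if it is sampled in round $t$.

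**Theorem 1.** *Let Assumption 1 hold, fix $c>0$, and set $\eta=c/\sqrt{HT}$. There is $a_*$ such that for each $a_0\ge a_*$ there is $C$ with the following property. Neither constant depends on $H,T,N$ or $m$. For all $T\ge CH$, local SGD started from $a_j=a_0$ and $v=0$ satisfies*

$$\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla P(z^t)\|^2+\operatorname{avg}_{i,h}\|x^t_{i,h}-u_i(z^t)\|^2\Big]\le C\left(\sqrt{\frac{\log T}{H}}+\sqrt{\frac HT}\right),\tag{7}$$

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(z^t,x^t)\|^2\le C\,e^{4c^2G^2H}\sqrt{\frac HT}.\tag{8}$$

*If the gains are frozen at $a_0$, Eq. 8 holds without the exponential factor.*

*Remark.* For $H\le\log T/(9c^2G^2)$, FedAvg optimizes $F$. For $\log T\ll H\ll T$, it optimizes $P$, while the same run with frozen gains still optimizes $F$. The initialization is not the cause: in the first round, a client moves its head by only $O(\sqrt{H/T})$.

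**The objective of the exact solver.** For client models $\theta_i=(z_i,x_i)$, define

$$M_\lambda(\theta_1,\dots,\theta_N)=\operatorname{avg}_if_i(\theta_i)+\frac\lambda2\operatorname{Var}(J\theta_i)+\frac1{2\gamma}\operatorname{Var}(z_i).\tag{9}$$

Let $\mathcal R_t=\operatorname{avg}_i\|N\nabla_{\theta_i}M_\lambda\|^2$, evaluated at the folded client solutions $\theta_i^t=\theta(w_i^t)$.

**Theorem 2.** *Let each $f_i\ge0$ be continuously differentiable, and fix any $\gamma>0$. Then*

$$\frac1T\sum_{t<T}\mathcal R_t=O\Big(\frac{\log T}{T}\Big)\tag{10}$$

*in each of the following cases.*

*(a) $\lambda=0$ and $a_j^0>\|v_j^0\|$ for all $j$.*

*(b) $\lambda\ge0$, $f_i\ge\frac\rho2\|x\|^2$ for some $\rho>0$, $v^0=0$, and $a^0_j=a_0$ is sufficiently large. In this case also $\theta^{t+1}-\operatorname{avg}_i\theta_i^t\to0$.*

*Remark.* In folded coordinates, the same algorithm is alternating minimization for $M_\lambda+\operatorname{Var}(x_i)/(2\gamma)$. The gains delete this last term, however large its coefficient. Theorem 2 uses no convexity, so $x$ may collect gated matrices from anywhere in a network.

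**What the function-space reference achieves.**

**Corollary 3.** *In case (b), suppose that each $f_i$ is $\mu$-strongly convex in $\theta$. Let $\theta^*$ minimize $F$, and put $\zeta^2=\operatorname{avg}_i\|\nabla f_i(\theta^*)\|^2$. If $\lambda>0$ and $J^\top J\succeq\nu I$ with $\nu>0$, then*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\|\theta^t-\theta^*\|^2\le\frac{\zeta^2}{\mu\nu\lambda}.\tag{11}$$

*If $\lambda=0$ and $\theta=x$, then for every $\gamma$ the time-averaged squared distance from $\theta^t$ to $\operatorname{avg}_i\arg\min f_i$ tends to zero.*

*Remark.* A stronger function-space reference moves the limit toward the global optimum. When all weights are gated and $\lambda=0$, a stronger parameter-space penalty does not move the limit at all.

**Exact recovery under label skew.** Consider population multinomial logistic regression with logits $z\phi+x$, with one logit fixed at zero. The features $\phi$ are bounded and are not supported on an affine hyperplane. Clients share the class-conditional distributions and have arbitrary class priors of full support. Suppose the model is well specified for the pooled distribution, with weight matrix $z^*$.

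**Corollary 4.** *Write the bias vector as $x=av$ with one scalar $a$, and start from $a=1$, $v=0$. For every $\gamma>0$, FedProx satisfies $z^t\to z^*$.*

*Remark.* No control variates, label counts, or decreasing step sizes are used. The claim concerns the weight matrix. The server's bias vector need not match the pooled class prior.

## 6 Separating Instances

### 6.1 The Two Objectives Can Be Incompatible

Take scalar $z$ and $x$, $\rho=1$, and two clients with $\ell_\pm=\pm x\sin z+\sin(z+\pi/4)+2$. Assumption 1 holds, and

$$\partial_zF=\cos(z+\pi/4),\qquad P'(z)=\cos(z+\pi/4)-\tfrac12\sin2z.$$

These periodic functions have no common zero, so the sum of their squares is bounded below by a positive constant. By Eq. 7, the left side of Eq. 8 stays bounded away from zero when $\log T\ll H\ll T$. By Eq. 8, the left side of Eq. 7 stays bounded away from zero when $H\le\log T/(9c^2G^2)$. Thus $\log T$ is the correct order of the threshold.

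### 6.2 Folded Coordinates Are Biased under Label Skew

Let $\phi\in\{\pm1\}$, with $\Pr(\phi=1\mid y=1)=\Pr(\phi=-1\mid y=0)=q\in(\frac12,1)$. Two clients have priors $\pi\in(\frac12,1)$ and $1-\pi$. Their optimal parameters are $(z^*,\pm b)$, where $z^*=\operatorname{logit}q$ and $b=\operatorname{logit}\pi$. We show that folded FedProx misses $z^*$ for every $\gamma$.

Its fixed point minimizes an average of strictly convex Moreau envelopes. It is therefore unique, and it has $x=0$ by symmetry. Suppose it has $z=z^*$. The local problems decouple in the two logits $x\pm z$. The clients move the logit at $\phi=1$ strictly toward $z^*\pm b$, and their moves cancel. Hence they reach $z^*\pm r$ for some $0<r<b$, and their gradients there sum to zero.

Let $\sigma$ be the sigmoid and let $m_\pm$ be the clients' probabilities of $\phi=1$, so that $m_++m_-=1$. The gradient condition is

$$m_+\sigma(z^*+r)+m_-\sigma(z^*-r)=q.$$

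Clearing denominators gives an equation of degree at most two in $e^r$. It is nontrivial because $m_+\ne m_-$, so the left side has nonzero derivative at $r=0$. Both $r=0$ and $r=b$ solve it, which leaves no root in $(0,b)$. Adding one redundant scalar removes this bias, by Corollary 4.

## 7 Conclusion

Trainable gains turn FedAvg into a personalization method once the number of local steps greatly exceeds the logarithm of the number of rounds. With exact local solves, they erase the parameter-space penalty on the gated weights and leave a function-space reference in force.

Theorem 1 concerns plain SGD, with the ridge applied to the folded head. It does not cover Adam or weight decay on the separate factors. The result for $\lambda>0$ assumes affine outputs on common inputs. FoRA's adapter also has normalization shifts and softmax weights, so we do not claim to explain its measured accuracy gap.

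## References

Anonymous. FoRA: Forward-only residual adaptation for federated fine-tuning of large language models. Under review, ICLR, 2027.

M. G. Arivazhagan, V. Aggarwal, A. K. Singh, and S. Choudhary. Federated learning with personalization layers. arXiv:1912.00818, 2019.

Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.

J. Chen, C. Liu, and J. Zhu. Beyond factor aggregation: Gauge-aware low-rank server representations for federated LoRA. arXiv:2605.06733, 2026.

L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.

L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai. FedAvg with fine tuning: Local updates lead to representation learning. NeurIPS, 2022.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.

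F. Hanzely and P. Richtárik. Federated learning of a mixture of global and local models. arXiv:2002.05516, 2020.

S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

M. Khodak, M.-F. Balcan, and A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019.

D. Kunin et al. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.

T. Li et al. Federated optimization in heterogeneous networks. MLSys, 2020.

J. Lim, S. Kim, and S.-M. Moon. Convergence analysis of federated learning methods using backward error analysis. AAAI, 2025.

P. Mangold et al. Refined analysis of federated averaging's bias and federated Richardson–Romberg extrapolation. AISTATS, 2025.

B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

F. Orabona and D. Pál. Coin betting and parameter-free online learning. NeurIPS, 2016.

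R. Pathak and M. J. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. NeurIPS, 2020.

H. Peng, H. Yu, X. Li, and Q. Yang. Why federated LoRA fails under data heterogeneity. arXiv:2602.01746, 2026.

N. Saunshi, Y. Zhang, M. Khodak, and S. Arora. A sample complexity separation between non-convex and convex meta-learning. ICML, 2020.

C. T. Dinh, N. H. Tran, and T. D. Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS, 2020.

M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.

O. K. Yüksel, E. Boursier, and N. Flammarion. First-order ANIL provably learns representations despite overparametrization. ICLR, 2024.

J. Zhang et al. Federated learning with label distribution skew via logits calibration. ICML, 2022.

L. Ziyin, M. Wang, H. Li, and L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. NeurIPS, 2024.

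## A Comparison with Earlier Results

| Result | Setting | Conclusion |
|---|---|---|
| Karimireddy et al. (2020); FoRA | Smoothness and bounded dissimilarity in the trained coordinates | Near-stationarity for a global objective |
| Collins et al. (2022) | Linear model, exact shared subspace, population gradients, initial scale $\eta^{-1/2}$ | Subspace recovery |
| Lim et al. (2025) | Small-step expansion | Modified loss for one round |
| Theorem 1 | Nonconvex body, stochastic gradients, partial participation, constant initial scale | Stationarity for $P$, with a threshold at order $\log T$ |
| Theorem 2 | Continuously differentiable losses, exact local solves | Stationarity for $M_\lambda$ |

## B Proofs

### B.1 Notation and Conventions

In B.1–B.4, put $\tau=\eta H=c\sqrt{H/T}$ and $s=\eta^2G^2H=c^2G^2/T$. Define

$$a_-^2=a_0^2e^{-3c^2G^2},\qquad \bar Q=\min\big\{a_0^2+3R\sqrt T,\ \ a_0^2e^{2c^2G^2H}\big\}.$$

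We take $a_*$, and then $C$, large enough that

$$a_-^2\ge100R,\qquad \tau G\le\tfrac1{100},\qquad \eta G\bar Q\le\tfrac R{100}.\tag{12}$$

For the last condition, the first term of $\bar Q$ handles all $H$ above a constant, and the second handles the remaining $H$. Constants in $O(\cdot)$ may depend on $a_0$, but not on $H,T,N,m$. In particular, $\eta\bar Q=O(H^{-1/2})$ and $1/(\tau T)=O(\tau)$. Note that $G=4.5\rho R$, and that $\|g_j\|\le G$ whenever $\|x_j\|\le4R$.

We let every client run in every round and average only over the sampled set $\mathcal S$, which is independent of these runs. We write $\mathbb E_t$ for expectation given the history before round $t$.

When a column and a round are fixed, $(a,v,x,Q)$ are the broadcast values, and $Q^+$ is the next imbalance. A client's local values are $(a_h,v_h,x_h,g_h)$, and its final state is $(a_i,v_i)$. Outside this local indexing, $a_0$ always means the initial gain. Define

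$$S_i=\sum_{h<H}\frac{a_h}{a}\,g_h,\qquad\text{so that}\qquad v_i=v-\eta aS_i.$$

### B.2 Growth of the Imbalance

**Lemma 5 (Pathwise bounds).** *For every column and all $t\le T$, we have $a>0$, $\|x\|\le2R$, and $a_-^2\le Q\le\bar Q$. Within each round,*

$$|a_h/a-1|\le\beta:=2\tau RG/a^2,\qquad a\|v_h\|\le2R,\tag{13}$$

$$\log(Q^+/Q)\ge\tfrac14\eta^2\operatorname{Var}_{\mathcal S}(S_i)-3s.\tag{14}$$

*Proof.* We prove by induction on $t$ that $a>0$, $\|x\|\le2R$, and

$$a_0^2e^{-3st}\le Q\le a_0^2e^{2\tau^2G^2t},\qquad Q^2\le a_0^4+9R^2t.$$

With Eq. 12, these hypotheses give $a^2\ge100R$, $\|v\|/a\le0.02$, $a^2\le1.001Q$, and $\beta\le2\cdot10^{-4}$.

*Local steps.* We show by induction on $h$ that

$$|a_h-a|\le2h\eta RG/a,\qquad a\|v_h\|\le\max\{2Re^{-h\eta\rho a^2/3},\,1.1R\}.$$

Given these bounds, $\|x_h\|\le4R$ and $\eta a_h^2G\le0.011R$. The first bound propagates because $|a_{h+1}-a_h|\le\eta\|v_h\|G\le2\eta RG/a$.

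If $\|x_h\|<R$, then $\|v_{h+1}\|\le1.011R/a_h\le1.1R/a$. If $\|x_h\|\ge R$, then $\langle x_h,g_h\rangle\ge\rho\|x_h\|^2-G_0\|x_h\|\ge\rho\|x_h\|^2/2$. Hence

$$\|v_{h+1}\|^2\le\|v_h\|^2-\eta\rho\|x_h\|^2+\eta^2a_h^2G^2\le\|v_h\|^2(1-0.9\eta\rho a_h^2)\le\|v_h\|^2e^{-2\eta\rho a^2/3}.$$

This proves the second bound, and Eq. 13 follows.

After averaging, the column has norm at most $(1+\beta)\max\{2Re^{-\tau\rho a^2/3},1.1R\}$. This is at most $2R$, since $a^4\ge27R^2$ gives $\beta\le\tau\rho a^2/3$.

*The imbalance.* By Eq. 5, client $i$ ends with imbalance $Q-e_i$, where $0\le e_i\le1.01a^2s$. For two clients $i,k$,

$$|a_i-a_k|=\frac{\big|\|v_i\|^2-\|v_k\|^2-e_i+e_k\big|}{a_i+a_k}\le\tfrac12\|v_i-v_k\|+as.$$

A variance is half the mean squared pairwise difference, so $\operatorname{Var}_{\mathcal S}(a_i)\le\frac12\operatorname{Var}_{\mathcal S}(v_i)+a^2s^2$. Eq. 6 now gives

$$Q(1-2s)+\tfrac12\operatorname{Var}_{\mathcal S}(v_i)\le Q^+\le Q+\operatorname{Var}_{\mathcal S}(v_i).$$

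For the lower bound, put $y=\frac12\eta^2\operatorname{Var}_{\mathcal S}(S_i)\le1$. Since $a^2\ge Q$, we get $Q^+/Q\ge(1+y)(1-2s)\ge e^{y/2-3s}$. This is Eq. 14, and it propagates the lower bound on $Q$.

For the upper bounds, Eq. 13 gives $\operatorname{Var}_{\mathcal S}(v_i)\le\min\{2\tau^2G^2Q,\,4R^2/Q\}$. Thus $Q^+\le Qe^{2\tau^2G^2}$ and $(Q^+)^2\le Q^2+9R^2$. ∎

**Lemma 6 (Disagreement is small).** *For each column, with the variance taken over all $N$ clients,*

$$\frac1T\sum_{t<T}\mathbb E\operatorname{Var}(S_i^t)=O(H\log T).$$

*Proof.* Summing Eq. 14 gives

$$\sum_t\operatorname{Var}_{\mathcal S}(S_i^t)\le4\eta^{-2}\big(\log(\bar Q/a_0^2)+3c^2G^2\big)=O(HT\log T).$$

Given the local runs, the expected sampled variance is $\frac{(m-1)N}{m(N-1)}\ge\frac12$ times the full variance. ∎

### B.3 Stationarity for the Personalized Objective

*Proof of Eq. 7.* The first-order condition shows that each column of $u_i(z)$ has norm at most $R/2$. Strong convexity makes $u_i$ Lipschitz with constant $L/\rho$. Its derivative $-(\nabla^2_{xx}f_i)^{-1}\nabla^2_{xz}f_i$ is also Lipschitz. With $P_i(z)=f_i(z,u_i(z))$, we have $\nabla f_i(z,u_i(z))=(\nabla P_i(z),0)$, so $\nabla P$ is bounded and Lipschitz.

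Define

$$D_t^2=\operatorname{avg}_{i,h}\mathbb E_t\|x^t_{i,h}-u_i(z^t)\|^2,\qquad p_t=\|\nabla P(z^t)\|.$$

Both are $O(1)$. Let $\Delta$ and $\Gamma$ be the averages of $\mathbb ED_t^2$ and $\mathbb Ep_t^2$ over $t<T$. We must bound $\Delta+\Gamma$.

*Step 1: descent of the body.* Local iterates lie in $\mathcal X$, and the body moves by $O(\tau)$ in a round. Therefore

$$\operatorname{avg}_{i,h}\mathbb E_t\big\|\nabla f_i(z_{i,h},x_{i,h})-(\nabla P_i(z^t),0)\big\|\le LD_t+O(\tau).\tag{15}$$

It follows that $\mathbb E_t[z^{t+1}-z^t]=-\tau(\nabla P(z^t)+r_t)$ with $\|r_t\|\le LD_t+O(\tau)$. By smoothness,

$$\mathbb E_tP(z^{t+1})\le P(z^t)-\tfrac\tau2p_t^2+\tfrac\tau2L^2D_t^2+O(\tau^2).$$

Summing and using $P\ge0$ gives

$$\Gamma\le L^2\Delta+O(\tau).\tag{16}$$

*Step 2: regret of the head.* Apply strong convexity to $f_i(z^t,\cdot)$, and then replace $z^t$ by the local body at a cost of $O(\tau)$. This gives

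$$\rho D_t^2\le\sum_j\mathcal E_{t,j}+O(\tau),\qquad \mathcal E_{t,j}=\operatorname{avg}_{i,h}\mathbb E_t\langle g_h,x_h-u_i\rangle.\tag{17}$$

Here and in Steps 3–4, $u_i$ is column $j$ of $u_i(z^t)$, and $\bar u$ is its average over all clients. Put $q_i=u_i/a$ and $q^t=\bar u/a$. Eq. 3 gives

$$\|v_{h+1}-q_i\|^2=\|v_h-q_i\|^2-2\eta\big\langle g_h,\,x_h-\tfrac{a_h}{a}u_i\big\rangle+\eta^2a_h^2\|g_h\|^2.$$

Sum over $h$ and use $\beta=O(\tau)$:

$$\operatorname{avg}_h\langle g_h,x_h-u_i\rangle\le\frac{\|v-q_i\|^2-\|v_i-q_i\|^2}{2\tau}+O(\eta\bar Q+\tau).$$

The numerator equals $\|v-q^t\|^2-\|v_i-q^t\|^2-2\eta\langle S_i,u_i-\bar u\rangle$. The vectors $u_i-\bar u$ have mean zero and norm at most $R$. So the average of the last inner product is at most $R\sqrt{\operatorname{Var}(S_i)}$ in absolute value.

Uniform sampling and Jensen's inequality give $\mathbb E_t\operatorname{avg}_i\|v_i-q^t\|^2\ge\mathbb E_t\|v^{t+1}-q^t\|^2$. Hence

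$$\mathcal E_{t,j}\le\frac{\|v^t-q^t\|^2-\mathbb E_t\|v^{t+1}-q^t\|^2}{2\tau}+\frac RH\,\mathbb E_t\sqrt{\operatorname{Var}(S_i)}+O(\eta\bar Q+\tau).\tag{18}$$

*Step 3: motion of the comparator.* Let $\delta a$ and $\delta\bar u$ be the changes from round $t$ to round $t+1$. Both $\delta a/a$ and $\delta\bar u$ are $O(\tau)$, so

$$q^{t+1}-q^t=\frac1a\Big(\delta\bar u-\bar u\,\frac{\delta a}a+O(\tau^2)\Big).$$

Also $v^{t+1}-q^t=y/a+O(\tau a)$, where $y=x-\bar u$. Since $a\ge a_-$, expanding the square gives

$$\|v^{t+1}-q^{t+1}\|^2-\|v^{t+1}-q^t\|^2=-\frac2{a^2}\Big\langle y,\ \delta\bar u-\bar u\,\frac{\delta a}a\Big\rangle+O(\tau^2).\tag{19}$$

We bound the factors in turn. Because $\bar u$ has a Lipschitz derivative, Step 1 gives

$$\|\mathbb E_t\,\delta\bar u\|\le\tau(L/\rho)(p_t+LD_t)+O(\tau^2).$$

Next, $\mathbb E_t\,\delta a=-\tau\operatorname{avg}_{i,h}\mathbb E_t\langle v_h,\nabla_{x_j}f_i\rangle$. Using Eqs. 13 and 15 and $2R/a^2\le1$,

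$$|\mathbb E_t\,\delta a|/a\le\tau LD_t+O(\tau^2).$$

Finally, $y=\operatorname{avg}_{i,h}\mathbb E_t[(x_h-u_i)-(x_h-x)]$ and $\|x_h-x\|=O(\tau a^2)$. Thus

$$\|y\|/a^2\le D_t/a_-^2+O(\tau).$$

Together, these show that the conditional mean of Eq. 19, divided by $2\tau$, is at most

$$(K/a_-^2)(D_t^2+p_t^2)+O(\tau),$$

where $K$ depends only on $L,\rho,R$. In particular, $K$ does not depend on $a_0$.

*Step 4: summation.* At this cost, we replace $\|v^{t+1}-q^t\|^2$ in Eq. 18 by $\|v^{t+1}-q^{t+1}\|^2$. The first term then telescopes and contributes $O(1/(\tau T))$ to the average over rounds. By Lemma 6 and Jensen's inequality, the second contributes $O(\sqrt{\log T/H})$. Summing over columns in Eq. 17 gives

$$\rho\Delta\le\frac{dK}{a_-^2}(\Delta+\Gamma)+O\Big(\sqrt{\frac{\log T}H}+\tau\Big).$$

Choose $a_*$ so that $dK(1+L^2)/a_-^2\le\rho/2$, and substitute Eq. 16. The first term on the right is absorbed, and $\Delta+\Gamma=O(\sqrt{\log T/H}+\tau)$. ∎

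### B.4 Stationarity for the Global Objective

*Proof of Eq. 8.* Let $\widetilde F(w)=F(\theta(w))$. The iterates of a round and their average lie in the convex set defined by Eq. 13, which folds into $\mathcal X$. On this set, the chain rule shows that each client's gradient in $w$ is $O(\bar Q)$-Lipschitz. Stochastic gradients have norm $O(\bar Q^{1/2})$, so displacements are $O(\tau\bar Q^{1/2})$. Smoothness gives

$$\mathbb E_t\widetilde F(w^{t+1})\le\widetilde F(w^t)-\tau\|\nabla\widetilde F(w^t)\|^2+O(\tau^2\bar Q^2).$$

The $z$ and $v$ components alone give $\|\nabla\widetilde F\|^2\ge\min(1,a_-^2)\|\nabla F\|^2$. Summing bounds the left side of Eq. 8 by $O(1/(\tau T)+\tau\bar Q^2)=O(\tau e^{4c^2G^2H})$.

With frozen gains, the local-step argument of Lemma 5 applies with $\beta=0$. The same descent in $(z,v)$ then holds with $a_0^2$ in place of $\bar Q$. ∎

### B.5 The Exact Solver

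In B.5–B.6, constants may depend on everything except $T$. Let $g_{ij}$ be the gradient in $x_j$ of the first two terms of Eq. 4, at client $i$'s solution.

**Lemma 7 (The imbalance increases).** *If a broadcast column has $a>\|v\|$, then each client's solution has $a_i>\|v_i\|$ and $Q_i\ge Q$. Moreover,*

$$\log(Q^+/Q)\ge\gamma^2\operatorname{avg}_i\|g_{ij}\|^2.\tag{20}$$

*Proof.* Write $v_i=re$ with $e$ a unit vector, and put $b=\langle v,e\rangle$. The maps $(a_i,r)\mapsto(r,a_i)$ and $(a_i,r)\mapsto(-r,-a_i)$ preserve the product $a_iv_i$. They reverse the signs of $a_i-r$ and $a_i+r$, respectively. Up to a constant, the squared distance to $(a,v)$ is

$$\tfrac12\big(a_i+r-(a+b)\big)^2+\tfrac12\big(a_i-r-(a-b)\big)^2.$$

Since $a\pm b>0$, global minimality forces $a_i\pm r\ge0$. Thus $a_i\ge\|v_i\|$.

With $g=g_{ij}$, the first-order conditions are

$$a=a_i+\gamma\langle v_i,g\rangle,\qquad v=v_i+\gamma a_ig.\tag{21}$$

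They give $Q=Q_i-\gamma^2(a_i^2\|g\|^2-\langle v_i,g\rangle^2)\le Q_i(1-\gamma^2\|g\|^2)\le Q_ie^{-\gamma^2\|g\|^2}$. In particular, $Q_i\ge Q>0$.

On the convex cone $a>\|v\|$, the function $\log Q=\log a+\log(a-\|v\|^2/a)$ is concave. Jensen's inequality gives Eq. 20. ∎

*Proof of Theorem 2.* Let $E_t\ge0$ be the average optimal value of Eq. 4 in round $t$, and let $\bar\theta^t=\operatorname{avg}_i\theta_i^t$. Use $w_i^t$ as a competitor in round $t+1$, and split each mean squared distance into a variance and a squared distance to the mean. This gives

$$E_{t+1}+\frac{\|w^{t+1}-w^t\|^2}{2\gamma}+\frac\lambda2\|J(\bar\theta^t-\theta^t)\|^2\le E_t+\frac\lambda2\|J(\bar\theta^t-\theta^{t+1})\|^2.\tag{22}$$

In case (a), the last term is zero.

In case (b), we show that the last terms sum to at most $\bar E=F(z^0,0)+1$. Note that $E_0\le\bar E$. Put $X^2=4N\bar E/\rho$, and require

$$a_0^2\ge\max\{2X,\ 4\gamma\bar E,\ 6d\lambda\gamma\|J\|^2X^2\}.$$

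Suppose $E_{t'}\le2\bar E$ for all $t'\le t$. In these rounds, every client's head has norm at most $X$. Fix a column and put $V=\operatorname{avg}_i\|v_i-v\|^2$, so that $V\le4\gamma\bar E\le Q$. Eq. 21 gives

$$|a_i-a|\le\frac{\|v_i\|}{a_i}\|v_i-v\|\le\frac XQ\|v_i-v\|,\qquad Q_i=Q+\|v_i-v\|^2-(a_i-a)^2.$$

Since $X/Q\le\frac12$, Eq. 6 yields $Q^+\ge Q+V/2$.

The body component of $\bar\theta^t-\theta^{t+1}$ is zero. Its column component is the covariance of $a_i$ and $v_i$, whose squared norm is at most

$$\frac{X^2V^2}{Q^2}\le4\gamma\bar EX^2\frac V{Q^2}\le12\gamma\bar EX^2\Big(\frac1Q-\frac1{Q^+}\Big).$$

Summing over rounds and columns gives

$$\sum_{t'\le t}\|\bar\theta^{t'}-\theta^{t'+1}\|^2\le12d\gamma\bar EX^2/a_0^2.$$

So the last terms of Eq. 22 sum to at most $\bar E$, and $E_{t+1}\le2\bar E$. This closes the induction and proves $\theta^{t+1}-\bar\theta^t\to0$.

In both cases, Eq. 22 shows that $\sum_t\|w^{t+1}-w^t\|^2$ and $\lambda\sum_t\|J(\bar\theta^t-\theta^t)\|^2$ are finite. By Cauchy–Schwarz, $\|w^T\|=O(\sqrt T)$, so every imbalance at round $T$ is $O(T)$. Summing Eq. 20 gives

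$$\sum_{t<T}\operatorname{avg}_i\|g_i^t\|^2=O(\log T).$$

Finally, local optimality in the body implies

$$N\nabla_{\theta_i}M_\lambda=(0,g_i^t)-\lambda J^\top J(\bar\theta^t-\theta^t)-\tfrac1\gamma(z^{t+1}-z^t,0).$$

The three preceding sums bound the three terms, which proves Eq. 10. ∎

### B.6 The Corollaries

*Proof of Corollary 3.* The function $M_\lambda$ is $\mu$-strongly convex in the client-averaged norm. If $(\hat\theta_i)$ is its minimizer, then $\operatorname{avg}_i\|\theta_i^t-\hat\theta_i\|^2\le\mathcal R_t/\mu^2$. By Theorem 2(b), the time-averaged squared distance from $\theta^t$ to $\operatorname{avg}_i\hat\theta_i$ tends to zero. If $\lambda=0$ and $\theta=x$, then $\hat\theta_i=\arg\min f_i$, which proves the second claim.

For $\lambda>0$, compare with the constant tuple $(\theta^*,\dots,\theta^*)$ and use $\operatorname{avg}_i\nabla f_i(\theta^*)=0$:

$$F(\theta^*)\ge M_\lambda(\hat\theta)\ge F(\theta^*)+\frac\mu2\operatorname{avg}_i\|\hat\theta_i-\theta^*\|^2-\zeta\sqrt{\operatorname{Var}(\hat\theta_i)}+\frac{\lambda\nu}2\operatorname{Var}(\hat\theta_i).$$

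The last two terms sum to at least $-\zeta^2/(2\lambda\nu)$. Hence $\|\operatorname{avg}_i\hat\theta_i-\theta^*\|^2\le\zeta^2/(\mu\nu\lambda)$, and Eq. 11 follows. ∎

*Proof of Corollary 4.* By Bayes' rule, changing the class prior adds a constant to each logit. So client $i$ is well specified, with minimizer $(z^*,x_i^*)$. The support condition makes $f_i$ strictly convex, and hence its sublevel sets are bounded. The unique stationary point of $M_0$ is therefore $((z^*,x_i^*))_i$.

By Eq. 22, $E_t$ decreases to a limit. Thus the $\theta_i^t$ are bounded, say with $\|x_i^t\|\le X$. By Theorem 2(a), they converge to the minimizer of $M_0$ along a subsequence. To obtain the full sequence, write

$$E_t=M_0(\theta_1^t,\dots,\theta_N^t)+\frac{\operatorname{Var}\big((a_i^t,v_i^t)\big)+\|w^{t+1}-w^t\|^2}{2\gamma}.$$

We claim that the second term tends to zero. We know that $w^{t+1}-w^t\to0$, and Eq. 21 gives $|a_i^t-a^t|\le\|v_i^t-v^t\|$. It therefore suffices to show $v_i^t-v^t\to0$.

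The sequence $Q^t$ is nondecreasing, and $\|v_i^t\|\le X/\sqrt{Q^t}$. If $Q^t\to\infty$, then $v_i^t$ and $v^t$ both tend to zero. Otherwise $a^t$ is bounded, and so is $a_i^t\le Na^{t+1}$. Eq. 20 then gives $g_i^t\to0$, and Eq. 21 proves the claim.

Hence $M_0(\theta_1^t,\dots,\theta_N^t)$ converges, and the subsequence identifies its limit as $\min M_0$. Boundedness and uniqueness of the minimizer give $z_i^t\to z^*$. Therefore $z^{t+1}=\operatorname{avg}_iz_i^t\to z^*$. ∎
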